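# Statistical and Computational Limits of Feature Selection for General Convex Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the $k$ nonzero coefficients of a risk minimizer in $\mathbb R^d$ must be for its support to be found from $n$ samples, when the loss is only assumed strongly convex and smooth. For least squares the answer is $\sqrt{\log d/n}$. Earlier guarantees for general losses are worse by a factor of about $\sqrt k$, and the analysis of the forward-backward greedy method (FoBa) by Liu, Fujimaki and Ye suggested that this factor is an artifact. We show that it is real, and that part of it is computational. The results are: 1) Unless worst-case lattice problems have efficient quantum algorithms, no polynomial-time method improves polynomially on the signal strength $\sqrt{k/n}$, which FoBa attains. This holds already for asymmetric least squares with standard Gaussian features; 2) With unlimited computation and Gaussian features, strength $\sqrt{(\log d+\sqrt k)/n}+k\log d/n$ suffices for every loss in the class; 3) This rate is optimal up to constants for $k\le(\sqrt n/\log d)^{4/3}$, and up to logarithms beyond; 4) For arbitrary unknown isotropic sub-Gaussian features, $k^{3/8}/\sqrt n+k/n$ suffices up to logarithms, so the gap holds on the whole class.

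## 1 Introduction

The purpose of sparse learning is often to decide which features matter. Given independent samples $(x_i,y_i)$ and a convex loss $l$, the usual route is the problem

$$\bar\beta:=\arg\min_\beta\ Q(\beta)=\frac1n\sum_{i=1}^n l(x_i^T\beta,y_i)\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{1}$$

The features one wants are those of the minimizer $\beta^*$ of the population objective $Q^*$.

For least squares, Zhang (2011) proved that FoBa finds $\operatorname{supp}(\beta^*)$ once all nonzero coefficients exceed $C\sqrt{\log d/n}$. The extension to general losses by Jalali et al. (2011) needs coefficients that are larger by a factor $\sqrt k$. Liu et al. (2014) asked whether the general case can match least squares. They proved bounds with no such factor when the target is $\bar\beta$. To pass from $\bar\beta$ to $\beta^*$, they assumed that the two vectors are close, share their support, and have gradients of comparable $\ell_\infty$ norm. They checked this assumption for least squares only.

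This paper answers their question for the target $\beta^*$. The table gives the necessary signal strength, ignoring factors $d^{o(1)}$. The two entries $\sqrt{k/n}$ assume that lattice problems are hard.

| | any algorithm | polynomial time |
|---|---|---|
| least squares | $1/\sqrt n$ | $1/\sqrt n$ |
| general loss, Gaussian features | $k^{1/4}/\sqrt n+k/n$ | $\sqrt{k/n}$ |
| general loss, sub-Gaussian features | at most $k^{3/8}/\sqrt n+k/n$ | $\sqrt{k/n}$ |

For example, take Gaussian features and signal strength $1/\sqrt k$. Least squares needs about $k$ samples. A general loss needs about $k^{3/2}$, and about $k^2$ if the algorithm must be efficient.

**FoBa is optimal among efficient algorithms.** We reduce the continuous learning with errors problem to feature selection. The hard instances have identity covariance and condition number at most 3, and problem (1) plays no part in the hardness. What is hard is to remove the bias of an estimate of $\beta^*$.

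**Inefficient algorithms do polynomially better.** We give a forward-backward method that runs on the population objective and never computes its iterates. It stores each iterate as a known affine function of one unknown mean vector.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $v_U$ for the restriction of $v$ to a set $U$. Let $\psi(u,y)=\partial_u l(u,y)$, so that $\nabla Q^*(\beta)=E[x\,\psi(x^T\beta,y)]$. An *instance* is a loss and a law of $(x,y)$ such that:

- **(A1)** $E[xx^T]=I$, and $x^Tv$ has sub-Gaussian norm at most $K$ for every unit $v$.
- **(A2)** All difference quotients of $\psi(\cdot,y)$ lie in $[\lambda^-,\lambda^+]$.
- **(A3)** The zero $\beta^*$ of $\nabla Q^*$ has $\|\beta^*\|_0\le k$ and $\|\beta^*\|\le n$, and $\psi(x^T\beta^*,y)$ has sub-Gaussian norm at most $K$.

Conditions (A1) and (A2) follow Theorem 3 of Liu et al. (2014), with no regularizer. An instance is *Gaussian* if $x\sim N(0,I)$. Put $S=\operatorname{supp}(\beta^*)$.

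An algorithm *selects at level $\tau$* on a family if it outputs $S$ with probability at least $3/4$ on every member with $\min_{j\in S}|\beta_j^*|\ge\tau$. It knows $l,k,K,\lambda^\pm$.

We fix $0<\lambda^-\le1/2$, $\lambda^+\ge3/2$ and a sufficiently large $K$. The constants $c,C,C_0,C_1,\dots$ depend only on these three. Throughout,

$$k\ge C_0,\qquad C_0\,k\log d\le n\le d,$$

and $o(1)$ denotes a quantity that becomes arbitrarily small when $C_0$ is large.

## 2 Related Work

Selection consistency beyond least squares has been proved for $\ell_1$ penalties (Li et al., 2015), nonconvex penalties (Loh and Wainwright, 2017) and Bayesian procedures (Lee et al., 2024). For generalized linear models, these results use third derivatives of the loss and sample sizes superlinear in $k$. Bias correction in growing dimension (Lin et al., 2024; Chang and Kuchibhotla, 2026) also relies on higher derivatives, which (A2) does not provide.

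For an arbitrary Lipschitz functional of a $k$-dimensional Gaussian mean, the plug-in rate $\sqrt{k/n}$ cannot be improved (Ibragimov et al., 1986). Theorem 2 shows that the coefficients of a risk minimizer are easier to estimate than that. Its proof borrows the idea of smoothing a functional and estimating the smoothed version without bias (Lepski et al., 1999; Cai and Low, 2011). It also uses the Fock space isometry for Poisson samples (Last and Penrose, 2011). The scale $k^{1/4}/\sqrt n$ is the classical detection boundary for a Gaussian mean (Ingster and Suslina, 2003).

The hardness results for sparse regression of Zhang et al. (2014) and Lin et al. (2026) come from ill conditioning. Ours starts from continuous LWE (Bruna et al., 2021; Gupte et al., 2022). Song et al. (2021) used that problem for periodic neurons. Diakonikolas et al. (2023) used it for agnostic ReLU regression, and we borrow their observation that a periodic label correlates with a kink. Their objectives are nonconvex. Ours is strongly convex, so the data necessarily reveal a noisy copy of the secret, and the reduction has to produce that copy. We do this with a Gaussian decomposition of the kind used for LWE with leakage (Brakerski and Döttling, 2020).

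## 3 The Implicit FoBa Algorithm

Let $\beta_0$ be a pilot estimate, and define

$$Y=-x\,\psi(x^T\beta_0,y),\qquad\theta=EY,\qquad G(\delta)=\nabla Q^*(\beta_0+\delta)+\theta .$$

Then $\beta^*=\beta_0+G^{-1}(\theta)$. Near the origin, the map $G$ can be learned to accuracy $k\log d/n$. On $k$ coordinates, the vector $\theta$ can only be learned to accuracy $\sqrt{k/n}$. Passing that error through the nonlinear map $G^{-1}$ can turn it into a bias of the same size on a single coordinate. The implicit algorithm, FoBa-imp, therefore keeps $\theta$ as a symbol.

Let $\mathcal G$ be the set of maps $\delta\mapsto E[x\,\varphi(x^T\delta,x)]$ in which $x$ satisfies (A1), $\varphi(0,x)=0$, and $\varphi(\cdot,x)$ has difference quotients in $[\lambda^-,\lambda^+]$. For Gaussian instances we also require $x\sim N(0,I)$. Averaging over $y$ shows that $G\in\mathcal G$. Put $\vartheta=C_1\sqrt{k\log d/n}$ and

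$$\|H\|_*=\sup\{\|H(\delta)_U\|:\ |U|\le6k,\ \operatorname{supp}(\delta)\subset U,\ \|\delta\|\le3\vartheta\}.$$

**Algorithm 1 (FoBa-imp).** The parameters are a threshold $\gamma$, a number of rounds $T$ and the step size $\eta=1/(2\lambda^+)$. Split the data into four equal blocks.

1. Let $\beta_0$ solve (1) on block 1.
2. Let $\hat G$ be the empirical version of $G$ on block 2. Choose $\tilde G\in\mathcal G$ minimizing $\|\tilde G-\hat G\|_*$ up to an additive $\vartheta^2$.
3. Set $u_0=\beta_0$, $A_0=0$ and $F_0=\operatorname{supp}(\beta_0)$. The iterate is $\beta_t=u_t+A_t\theta$.
4. For $t=0,\dots,T-1$:
   - *Forward step.* Apply Lemma 2 to fresh samples from block 3. This gives a vector $\hat c$ and a matrix $\hat J$ with $\hat c+\hat J(\beta_t-\beta_0)\approx\tilde G(\beta_t-\beta_0)$. Set
   $$u_t'=u_t-\eta\big(\hat c+\hat J(u_t-\beta_0)\big),\qquad A_t'=(I-\eta\hat J)A_t+\eta I.$$
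   - *Backward step.* Let $\hat\theta$ be a sample mean of $Y$ from block 4. Set $F_{t+1}=\{j:|(u_t'+A_t'\hat\theta)_j|>\gamma\}$, truncated to $2k$ indices if necessary. Obtain $u_{t+1},A_{t+1}$ from $u_t',A_t'$ by zeroing the rows outside $F_{t+1}$.
5. Output $F_T$.

The estimate $\hat\theta$ only decides which features stay, so its noise never enters a nonlinear map as part of an iterate. We place no bound on the running time.

## 4 Theoretical Analysis

We first state the upper bounds and the matching lower bounds. We then compare them with earlier analyses and with least squares. All proofs are in the Appendix.

### 4.1 Upper and Lower Bounds on the Signal Strength

The first statement is the baseline. It is a short consequence of the theorems of Liu et al. (2014) on their gradient version of FoBa, called FoBa-gdt.

**Theorem 1.** *FoBa-gdt selects at level $C\sqrt{(k+\log d)/n}$ on all instances, using polynomially many forward and backward steps.*

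Without the time constraint, the exponent of $k$ drops.

**Theorem 2.** *With suitable $\gamma$ and $T$, FoBa-imp selects at level $C\omega$, where*

$$\omega=\frac{k^{1/4}+\sqrt{\log d}}{\sqrt n}+\frac{k\log d}{n}\quad\text{on Gaussian instances},$$

$$\omega=\frac{k^{3/8}+\log d}{\sqrt n}+\frac{k\log d}{n}\quad\text{on all instances}.$$

The lower bounds need only one fixed loss, the asymmetric least squares loss of expectile regression (Newey and Powell, 1987):

$$l_0(u,y)=\tfrac12(u-y)^2+\tfrac14(u-y)|u-y|.$$

**Theorem 3.** *On Gaussian instances with loss $l_0$, no algorithm selects at level*

$$c\left(\frac{k^{1/4}+\sqrt{\log d}}{\sqrt n}+\frac{k}{n\log n}\right).$$

In the problem $\mathrm{CLWE}_D$, one receives independent pairs $(x,\phi)$ with $x\sim N(0,I_D)$ and $\phi\in\mathbb R/2\pi\mathbb Z$. The task is to distinguish two cases.

- *Null:* $\phi$ is uniform and independent of $x$.
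- *Planted:* $\phi=6\sqrt D\,x^Tw+e$, where $e\sim N(0,1)$ and $w$ is a uniformly random unit vector shared by all samples.

After rescaling, this is the continuous LWE problem of Bruna et al. (2021), with frequency above $2\sqrt D$ and constant noise. They proved that a polynomial-time distinguisher for it yields polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors. As in that literature, we disregard the rounding of real numbers.

**Theorem 4.** *Let $C\le D\le k-1$. Suppose that an algorithm with running time $\mathcal T$ does one of the following.*

*(i) It selects at level $c\sqrt{k/n}\,/D$ on Gaussian instances with loss $l_0$.*

*(ii) It selects at level $c\sqrt{k/(nD\log n)}$ on Gaussian instances that have an infinitely differentiable loss and are well specified, meaning that $E[\psi(x^T\beta^*,y)\mid x]=0$.*

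*Then $\mathrm{CLWE}_D$ can be solved with advantage $1/6$ in time $\mathcal T+\mathrm{poly}(d)$.*

Part (ii) shows that the hardness is not caused by misspecification. Its loss is explicit but depends on $n,k,D$. Taking $D=\lfloor ck^\varepsilon\rfloor$ in part (i) gives the gap.

**Corollary 1.** *Fix $a\in(0,1)$ and $0<\varepsilon<\min\{1/8,(1-a)/(2a)\}$. Let $k=\lfloor n^a\rfloor$, let $d\ge n$ be polynomial in $n$, and let $\tau=k^{1/2-\varepsilon}/\sqrt n$. For large $n$, FoBa-imp selects at level $\tau$ on all instances. If a randomized polynomial-time algorithm does so, even just on Gaussian instances with loss $l_0$, then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

If $\mathrm{CLWE}_D$ needs time $\exp(D^{c})$, then $D$ can be taken polylogarithmic in $d$. In that case FoBa-gdt is optimal among efficient algorithms up to logarithms.

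### 4.2 Comparison for the General Convex Case

The theorems of Liu et al. (2014) concern $\bar\beta$, and nothing here contradicts them. What fails in general is the assumption that links $\bar\beta$ to $\beta^*$.

Suppose that, at signal strength $C\sqrt{\log d/n}$, the two vectors had the same support, and that $\|\bar\beta-\beta^*\|_\infty$ and $\|\nabla Q(\bar\beta)\|_\infty$ were $O(\sqrt{\log d/n})$. Then FoBa would select at the least squares level. Theorem 3 rules this out once $\sqrt k\gg\log d$. Theorem 4 shows further that efficient methods cannot reduce the exponent in the factor $\sqrt k$ of Jalali et al. (2011).

The kink in the derivative of $l_0$ is not essential. In the proofs, one may replace $|r|$ by $\sqrt{r^2+n^{-6}}-n^{-3}$. This gives an infinitely differentiable loss and changes the quantity $\Gamma$ in Lemma 3 by only $O(n^{-3})$.

### 4.3 A Special Case: Least Square Loss

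For $l(u,y)=\frac12(u-y)^2$, condition (A1) gives $G(\delta)=\delta$, so $\beta^*=\beta_0+\theta$. Take any efficient pilot with $\|\beta_0-\beta^*\|\le1$, such as the Lasso. By Bernstein's inequality, thresholding $\beta_0+\hat\theta$ then selects at level $C\sqrt{\log d/n}$. The three rows of the table thus refer to the same assumptions (A1) and (A3), and the gap is caused by the loss.

## 5 Conclusion

For feature selection, general convex smooth losses are harder than least squares in two ways. With Gaussian features and $k\le n^{2/3}$, the signal must be stronger by a factor of about $k^{1/4}$ for statistical reasons. If lattice problems are hard, efficient algorithms lose a second factor of $k^{1/4}$, and FoBa is essentially the best of them.

Two questions remain open. For general sub-Gaussian features, we only place the statistical exponent between $1/4$ and $3/8$. The logarithmic factors in the $k/n$ term are also undetermined. Our lower bounds make no claim about fixed losses with bounded higher derivatives, such as the logistic loss.

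## References

- Brakerski, Z. and Döttling, N. Hardness of LWE on general entropic distributions. *EUROCRYPT*, 2020.
- Bruna, J., Regev, O., Song, M. J. and Tang, Y. Continuous LWE. *STOC*, 2021.
- Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- Chang, W. and Kuchibhotla, A. K. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
- Diakonikolas, I., Kane, D. M. and Ren, L. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. arXiv:2302.06512, 2023.
- Gupte, A., Vafa, N. and Vaikuntanathan, V. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*, 2022.
- Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, 1986.
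- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- Jalali, A., Johnson, C. and Ravikumar, P. On learning discrete graphical models using greedy methods. *NIPS*, 2011.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- Last, G. and Penrose, M. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
- Lee, J., Chae, M. and Martin, R. Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359, 2024.
- Lepski, O., Nemirovski, A. and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. Sparsistency of $\ell_1$-regularized M-estimators. *AISTATS*, 2015.
- Lin, H., Mirrokni, V. and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
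- Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
- Liu, J., Fujimaki, R. and Ye, J. Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. *ICML*, 2014.
- Loh, P.-L. and Wainwright, M. J. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.
- Newey, W. K. and Powell, J. L. Asymmetric least squares estimation and testing. *Econometrica*, 1987.
- Song, M. J., Zadik, I. and Bruna, J. On the cryptographic hardness of learning single periodic neurons. arXiv:2106.10744, 2021.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Zhang, T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory*, 2011.
- Zhang, Y., Wainwright, M. J. and Jordan, M. I. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

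# Appendix: Proofs

Part A proves Theorem 1, part B proves Theorem 2, and part C proves Theorems 3 and 4. The main new ingredients are Lemma 2 and the hard family of Lemma 3.

We use the following standard consequences of Bernstein's inequality and nets (Vershynin, 2018). Let $X$ be the design matrix and let $C'$ be fixed. With probability $1-o(1)$,

$$\tfrac12\|v\|^2\le\|Xv\|^2/n\le\tfrac32\|v\|^2\quad\text{whenever }\|v\|_0\le C'k,\tag{2}$$

$$\|\nabla Q(\beta^*)\|_\infty\le C\sqrt{\log d/n},\qquad\|\nabla Q(\beta^*)_S\|\le C\sqrt{(k+\log d)/n}.\tag{3}$$

The same holds on each block. By (A2) and (2), the restricted strong convexity and smoothness constants of $Q$ at sparsity $C'k$ may be taken as $\rho_-=\lambda^-/2$ and $\rho_+=3\lambda^+/2$.

## A Proofs for FoBa-gdt

We use Theorems 2 and 5 of Liu et al. (2014) in the following form. Let $\bar\beta$ solve (1) with constraint $\bar k=\|\bar\beta\|_0$. Suppose that $\rho_\pm$ are valid at some sparsity $s\le n$ with

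$$s-\bar k>4(\bar k+1)\big(\sqrt{\rho_+/\rho_-}+1\big)^2(\rho_+/\rho_-)^2 .$$

Suppose also that the stopping threshold $\epsilon$ satisfies

$$\epsilon>2\sqrt2\,(\rho_+/\rho_-)\|\nabla Q(\bar\beta)\|_\infty,\qquad\min_{j\in\operatorname{supp}\bar\beta}|\bar\beta_j|\ge2\sqrt2\,\epsilon/\rho_- .$$

Then FoBa-gdt terminates and outputs $\bar\beta$.

**Proof of Theorem 1.** Let $b$ minimize $Q$ over vectors supported on $S$, and put $\omega_0=\sqrt{(k+\log d)/n}$. By (2) and (3), $\|b-\beta^*\|\le C\omega_0$. Therefore

$$\|\nabla Q(b)\|_\infty\le\|\nabla Q(\beta^*)\|_\infty+C\|b-\beta^*\|\le C\omega_0 .$$

Let $\beta$ have support $F\ne S$ with $|F|\le|S|$. Apply strong convexity at $b$ and minimize over each coordinate in $F\setminus S$. This gives

$$Q(\beta)-Q(b)\ge\frac{\rho_-}{2}|S\setminus F|\min_{j\in S}b_j^2-\frac{|F\setminus S|}{2\rho_-}\|\nabla Q(b)\|_\infty^2 .$$

The right side is positive when the signal strength is a large multiple of $\omega_0$. So $b$ solves (1) with constraint $|S|$, and the cited result applies with $\epsilon=C\omega_0$ and $s=O(k)$.

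Each forward step gains at least $\epsilon^2/(2\rho_+)$. Each backward step gives back at most half the gain of a distinct forward step. The total decrease is $Q(0)-Q(b)\le Cn^2$, so there are $O(n^3)$ steps. ∎

## B Proofs for FoBa-imp

Lemma 1 estimates entire functions of a mean. Lemma 2 uses it to replace $\tilde G$ by an affine map that is accurate at one unknown point. Theorem 2 then follows from a contraction argument.

Let $Z_1,Z_2,\dots$ be independent copies of a random vector $Z$, and let $N\sim\mathrm{Poisson}(m)$ be independent of them. Write $z=EZ$ and $\Sigma=E[ZZ^T]$, and assume $\Sigma\preceq\sigma^2mI$. For an entire, possibly vector-valued function $f$ that is real on real arguments, define the *statistic of $f$* by

$$\hat f=\Big[\prod_{i=1}^N\big(1+m^{-1}Z_i^T\nabla\big)f\Big](0).$$

It is linear in $f$, and it does not depend on the unknown $z$.

**Lemma 1.** $\displaystyle E\|\hat f-f(z)\|^2\le\sum_{r\ge1}\frac{\sigma^{2r}}{r!}\|\nabla^rf(z)\|_F^2 .$

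*Proof.* For $f_t(v)=e^{t^T(v-z)}$ we have $\hat f_t=e^{-t^Tz}\prod_i(1+t^TZ_i/m)$. The identity $E\prod_{i\le N}W_i=e^{m(EW-1)}$ gives

$$E[\hat f_t\hat f_{t'}]=\exp(t^T\Sigma t'/m).$$

We may compare Taylor coefficients in $(t,t')$, because $\prod_i(1+R\|Z_i\|/m)^2$ is integrable for every $R$. The tensors $t^{\otimes r}$ span the symmetric tensors. It follows that statistics of polynomials homogeneous in $v-z$ are orthogonal when their degrees differ. It also follows that, for symmetric $B$, the statistic of $B[(v-z)^{\otimes r}]/r!$ has second moment

$$\frac{\langle B,\Sigma^{\otimes r}B\rangle}{r!\,m^r}\le\frac{\sigma^{2r}\|B\|_F^2}{r!}.$$

This proves the claim for polynomials. The Taylor polynomials of $f$ at $z$ converge to $f$ with all derivatives, so their statistics converge pointwise to $\hat f$. Fatou's lemma finishes the proof. ∎

**Lemma 2.** *Let $\tilde G\in\mathcal G$ and $u\in\mathbb R^d$ be known. Let $Z$ be supported on a known set $U$ with $|U|\le p$, and put $\delta=u+EZ$. Let $0<\zeta\le c$. From two independent Poisson$(m)$ samples of $Z$, one can compute a vector $\hat c$ and a symmetric matrix $\hat J$ with spectrum in $[\lambda^-/2,2\lambda^+]$ such that, with probability at least $1-C\zeta^2$,*

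$$\|\hat c+\hat J\delta-\tilde G(\delta)\|\le C\sigma p^{\nu}/\zeta .$$

*In general $\nu=3/8$. In the Gaussian case $\nu=1/4$ and $\hat J$ is a multiple of $I$.*

*Proof.* Write $\tilde G(v)=E[x\varphi(x^Tv,x)]$ and put $M=\zeta/(\sigma p^\nu)$.

*Smoothing.* Let $\kappa$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Put $\varphi_M(t,x)=\int\varphi(t-s/M,x)\kappa(s)\,ds$. Then $|\varphi_M-\varphi|\le C/M$ and $\varphi_M'\in[\lambda^-,\lambda^+]$. Bernstein's inequality for band-limited functions gives

$$|\varphi_M^{(r)}|\le\lambda^+M^{r-1}\qquad(r\ge1).\tag{4}$$

Since $x$ is sub-Gaussian, $G_M(v)=E[x\varphi_M(x^Tv,x)]$ is entire and can be differentiated under the expectation. By isotropy, $\|G_M(\delta)-\tilde G(\delta)\|\le C/M$. It remains to approximate $G_M(\delta)$ within $C/M$. Below, the statistic of a function $f$ means that of $z\mapsto f(u+z)$ on $\mathbb R^U$. We write $b_r=\varphi_M^{(r)}(x^T\delta,x)$.

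*Gaussian case.* Put $a(v)=E\varphi_M'(x^Tv,x)$. Let $\hat a$ and $\hat c$ be the statistics of $a(v)$ and of $G_M(v)-a(v)v$. By linearity, $\hat c+\hat a\delta$ is the statistic of

$$f(v)=G_M(v)-a(v)(v-\delta),\qquad\text{and}\quad f(\delta)=G_M(\delta).$$

Define the Hermite tensors by $e^{x^Tv-v^Tv/2}=\sum_iH_i(x)[v^{\otimes i}]/i!$. Differentiating in $v$ and rescaling gives

$$(x-tv)\,e^{t\,x^Tv}=\sum_{i,j\ge0}t^{i+2j}\,\frac{(v^Tv/2)^j}{j!}\,\frac{H_{i+1}(x)[v^{\otimes i},\cdot\,]}{i!}.$$

Multiply the coefficient of $t^r$ on both sides by $b_r$ and take expectations. This shows that the degree-$r$ part of $v\mapsto f(\delta+v)$ is

$$f_r(v)=\sum_{i+2j=r}\frac{(v^Tv/2)^j}{j!}\,P_{ir}(v),\qquad P_{ir}(v)=\frac{E[b_rH_{i+1}(x)][v^{\otimes i},\cdot\,]}{i!}.$$

Let $V\in\mathbb C^U$ have independent circular complex Gaussian coordinates of variance $\sigma^2$. For a symmetric tensor $B$ on $\mathbb R^U$ we have $E|B[V^{\otimes r}]|^2=r!\,\sigma^{2r}\|B\|_F^2$. Hence the $r$-th term in Lemma 1 equals $E\|f_r(V)\|^2$. The same identity gives $\|V^TV\|_{L^2}\le\sigma^2\sqrt{2p}$. There is no conjugate in $V^TV$, which is why this bound has $\sqrt p$ rather than $p$.

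Bessel's inequality gives $\|E[bH_i]\|_F^2\le i!\,Eb^2$. With (4),

$$\|P_{ir}(V)\|_{L^2}\le\sigma^i\sqrt{i+1}\;\lambda^+M^{r-1}.$$

Gaussian polynomials of degree $i$, including vector-valued ones, satisfy $\|P\|_{L^q}\le(q-1)^{i/2}\|P\|_{L^2}$ for $q\ge2$ (Janson, 1997). Therefore

$$\Big\|\frac{(V^TV/2)^j}{j!}\Big\|_{L^4}\le\frac{(2j\sigma^2\sqrt{2p})^j}{j!}\le(8\sigma^2\sqrt p)^j,\qquad\|P_{ir}(V)\|_{L^4}\le(3\sigma)^i\lambda^+M^{r-1}.$$

Here $\sigma^2M^2\sqrt p=\zeta^2$ and $\sigma M\le\zeta$. Lemma 1, Hölder's inequality and the triangle inequality give

$$\|\hat c+\hat a\delta-G_M(\delta)\|_{L^2}\le\frac{\lambda^+}{M}\sum_{(i,j)\ne(0,0)}(8\zeta^2)^j(3\zeta)^i\le\frac{C\zeta}{M}.$$

The same computation with $E[b_{r+1}H_i]$ in place of $E[b_rH_{i+1}]$ gives $\|\hat a-a(\delta)\|_{L^2}\le C\zeta$. Let $\hat J$ be $I$ times $\hat a$ clipped to $[\lambda^-/2,2\lambda^+]$. Since $a(\delta)\in[\lambda^-,\lambda^+]$, clipping occurs with probability at most $C\zeta^2$. Chebyshev's inequality gives the claim.

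*General case.* Let $\Pi$ be the projection on $\mathbb R^U$. Put $J=\nabla G_M(\delta)$, whose spectrum lies in $[\lambda^-,\lambda^+]$.

From the first sample, compute the statistic of $\nabla G_M(v)\Pi$. Choose a symmetric $\hat J$ with spectrum in $[\lambda^-,\lambda^+]$ for which $\hat J\Pi$ is closest to this statistic in Frobenius norm. This is a projection on a convex set containing $J\Pi$, so it does not increase the error.

From the second sample, compute the statistics $\hat G_M$ of $G_M$ and $\hat\delta$ of the identity. Put $\hat c=\hat G_M-\hat J\hat\delta$. Then

$$\hat c+\hat J\delta-G_M(\delta)=\big[\hat G_M-G_M(\delta)-J(\hat\delta-\delta)\big]+(J-\hat J)(\hat\delta-\delta).$$

The bracket is the statistic of a function that vanishes to second order at $\delta$. The vector $\hat\delta-\delta$ is independent of $\hat J$ and has second moment matrix at most $\sigma^2\Pi$. By Lemma 1, each of the two terms has second moment at most

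$$\sum_{r\ge2}\frac{\sigma^{2r}}{(r-1)!}\big\|E[b_r\,x\otimes x_U^{\otimes r}]\big\|_F^2.\tag{5}$$

To bound these tensors, let $B=E[b\,x\otimes x_U^{\otimes r}]$ with $|b|\le1$. For unit vectors $v_1,\dots,v_r\in\mathbb R^U$, isotropy and Hölder's inequality give $\|B[v_1,\dots,v_r]\|\le(C\sqrt r)^r$.

Let $W$ be the supremum of $|x^TB[v_1,\dots,v_r]|$ over such vectors. It is at most $2^r$ times the maximum over $1/2$-nets, which involves at most $5^{pr}$ sub-Gaussian variables. So $\|W\|_{L^2}\le\sqrt p\,(C\sqrt r)^r$. Also $(E\|x_U\|^{2r})^{1/2}\le(C\sqrt{pr})^r$. Hence

$$\|B\|_F^2=E\big[b\,x^TB[x_U^{\otimes r}]\big]\le E\big[W\|x_U\|^r\big]\le C^rr^rp^{(r+1)/2}.$$

By (4), the sum (5) is at most

$$CM^{-2}\sqrt p\sum_{r\ge2}(C\sigma^2M^2\sqrt p)^r\le C\sigma^4M^2p^{3/2}=C\zeta^4/M^2 .$$

Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 2.**

*The pilot.* On block 1 we have $Q(\beta_0)\le Q(\beta^*)$, so

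$$\tfrac{\rho_-}{2}\|\beta_0-\beta^*\|^2\le\sqrt{2k}\,\|\nabla Q(\beta^*)\|_\infty\|\beta_0-\beta^*\| .$$

For a suitable $C_1$, (3) gives $\|\beta_0-\beta^*\|\le\vartheta\le1$. Condition on such a $\beta_0$. Then $Y^Tv$ has sub-exponential norm at most $C$ for every unit $v$. In particular $E[YY^T]\preceq CI$.

Let $c_0$ be a small constant, chosen below. If $\omega\ge c_0\vartheta$, thresholding $\beta_0$ at $\vartheta$ already selects at level $C\omega$, and the algorithm stops there. So assume $\omega<c_0\vartheta$.

*The map.* For fixed $\|\delta\|\le3\vartheta$ and unit $v$, the summands of $v^T\hat G(\delta)$ have sub-exponential norm at most $C\vartheta$. Apply Bernstein's inequality with a union bound over the sets $U$, a $1/2$-net for $v$, and a $(\vartheta/n)$-net for $\delta$. There are $e^{O(k\log d)}$ cases. By (2), both $\hat G$ and $G$ are $C$-Lipschitz as maps of each $\mathbb R^U$. So with probability $1-o(1)$,

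$$\|\hat G-G\|_*\le C\vartheta^2,\qquad\text{and hence}\qquad\|\tilde G-G\|_*\le C\omega .$$

For measurability, choose $\tilde G$ from a countable $\|\cdot\|_*$-dense subset of the equicontinuous family $\mathcal G$.

*Parameters.* Put $q=1-\eta\lambda^-/2$ and $q_1=(1+q)/2$. Let $T=O(\log k)$ be the least integer with $q_1^T\vartheta\le\omega$, and put $w_t=q_1^{(T-t)/2}$. Since $\|I-\eta\hat J\|\le q$, we always have $\|A_t\|,\|A_t'\|\le\eta/(1-q)$.

In round $t$, apply Lemma 2 conditionally on the past, with

$$Z=A_tY,\quad u=u_t-\beta_0,\quad p=2k,\quad m=cnw_t,\quad\sigma^2=C/m,\quad\zeta=c\sqrt{w_t}.$$

The sum $\sum_tw_t$ is bounded. So for small $c$, block 3 is exhausted with probability $o(1)$, and the failure probabilities add up to at most $1/10$. Write $\delta_t=\beta_t-\beta_0$. Outside these events, every round satisfies

$$\|\hat c+\hat J\delta_t-\tilde G(\delta_t)\|\le C\omega/w_t.\tag{6}$$

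Let $\gamma=C_3\omega$ with $C_3$ large. With probability $1-o(1)$,

$$\|A_t'(\hat\theta-\theta)\|_\infty\le\gamma/2\quad\text{for all }t.\tag{7}$$

In the Gaussian case, $A_t'$ is diagonal. We use all of block 4 in every round, and (7) follows from $\|\hat\theta-\theta\|_\infty\le C\sqrt{\log d/n}$. In the general case, we use a fresh $1/T$ fraction of block 4 in each round. Bernstein's inequality, applied conditionally on $A_t'$, bounds the left side of (7) by $C\log d/\sqrt n$.

*One round.* Assume $\|\beta_t-\beta^*\|\le2\vartheta$, so that $\|\delta_t\|\le3\vartheta$. Put

$$\beta_t'=u_t'+A_t'\theta=\beta_t-\eta(\hat c+\hat J\delta_t-\theta).$$

By (A1) and (A2), the exact gradient step $\beta_t-\eta(G(\delta_t)-\theta)$ lies within $q\|\beta_t-\beta^*\|$ of $\beta^*$. Let $U\supset F_0\cup F_t$ have $|U|\le6k$. By (6) and the bound on $\|\tilde G-G\|_*$,

$$\|(\beta_t'-\beta^*)_U\|\le R_t:=q\|\beta_t-\beta^*\|+C\omega/w_t.\tag{8}$$

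By (7), an index $j\notin S$ that passes the threshold has $|\beta'_{t,j}|>\gamma/2$. If $R_t\le\gamma\sqrt k/2$, at most $k$ such indices exist, since a set $U$ containing $k+1$ of them would violate (8). So no truncation occurs.

An index $j\in S$ that fails the threshold has $|\beta'_{t,j}|\le3\gamma/2$. When the signal strength is a large multiple of $\gamma$, this implies $|\beta_j^*|\le(q_1/q)|\beta'_{t,j}-\beta_j^*|$. Taking $U=F_0\cup F_t\cup F_{t+1}\cup S$ in (8), we get

$$\|\beta_{t+1}-\beta^*\|\le(q_1/q)R_t\le q_1\|\beta_t-\beta^*\|+C\omega/w_t.\tag{9}$$

*Induction.* Since $w_t=\sqrt{q_1}\,w_{t+1}$, the recursion (9) preserves the bound

$$\|\beta_t-\beta^*\|\le q_1^t\vartheta+C_2\,\omega/w_t$$

for a constant $C_2$ that does not depend on $c_0$ or $C_3$. The same bound at time $t+1$ also holds for $R_t$.

By the choice of $T$, we have $\omega/w_t\le C\sqrt{\omega\vartheta}\le C\sqrt{c_0}\,\vartheta$. For small $c_0$ and large $C_3$, both $\|\beta_t-\beta^*\|$ and $R_t$ therefore stay below $2\vartheta\le\gamma\sqrt k/2$. This justifies (9) in every round.

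In the last round, $R_{T-1}\le(1+C_2)\omega<\gamma/2$. A wrongly kept or wrongly removed index would contribute more than $\gamma/2$ to (8). So $F_T=S$, with total probability at least $9/10-o(1)$. ∎

## C Proofs of the Lower Bounds

Lemma 3 builds instances in which a hidden vector switches on one extra feature. Lemma 4 generates their responses from a noisy copy of that vector.

Let $p=k-1$, identify $\mathbb R^p$ with the first $p$ coordinates, and put $\beta^\circ=2(e_1+\dots+e_p)$. For $l_0$ we have $\psi(u,y)=\psi_0(u-y)$, where $\psi_0(r)=r+|r|/2$. Fix $\mu$ so that $\xi\sim N(\mu,1)$ satisfies $E\psi_0(-\xi)=0$.

The parameters of the family are $h\in\mathbb R^p$, $j^*\in\{k,k+1\}$, $\alpha\in(0,1]$ and $M\ge0$. Draw $x\sim N(0,I)$ and a bit $B$ with

$$P(B=1\mid x)=\tfrac12\big(1+\alpha\operatorname{sgn}(x_{j^*})\cos(Mx^Th)\big).\tag{10}$$

With $\xi$ independent of $(x,B)$, set

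$$y=x^T\beta^\circ+(1-B)(x^Th+\xi).\tag{11}$$

**Lemma 3.** *Let $\|h\|\le c$ and put $L=M\|h\|$. Then (10) and (11) define a Gaussian instance with $\beta_j^*\ge1$ for $j\le p$ and $\beta^*_j=0$ for $j>p$, $j\ne j^*$. If $h=0$, then $\beta^*_{j^*}=0$. If $M=0$ or $L\ge C$, then*

$$|\beta^*_{j^*}|\ge c\,\alpha\|h\|/(1+L^2).$$

*Proof.* A feature $j>p$ with $j\ne j^*$ is centered and independent of all other variables, so its coefficient is zero.

Put $\bar\psi(u)=E\psi_0(u-\xi)$. Then $\bar\psi(0)=0$, $\bar\psi'\in[1/2,3/2]$ and $|\bar\psi''|\le1$. If $h=0$, the gradient vanishes at $\beta^\circ$. Otherwise let $t=x^Th$. For $a>0$, Gaussian integration by parts gives

$$\nabla Q^*(\beta^\circ+ah)=\tfrac12\big(a+(a-1)E\bar\psi'((a-1)t)\big)\,h+\frac{\alpha\Gamma}{\sqrt{2\pi}}\,e_{j^*},$$

where

$$\Gamma=E\big[\cos(Mt)\big(\psi_0(at)-\bar\psi((a-1)t)\big)\big].$$

The coefficient of $h$ is negative at $a=1/4$ and positive at $a=1$. Choose $a$ between them where it vanishes, and call the resulting gradient $g_*$.

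Let $s\sim N(0,1)$. Linear terms do not contribute to $\Gamma$, so

$$\Gamma=\tfrac a2\|h\|\,E[|s|\cos(Ls)]-E[f(s)\cos(Ls)],$$

where $f(s)$ is $\bar\psi((a-1)\|h\|s)$ minus its linear part at $0$. We have $f(0)=f'(0)=0$ and $|f''|\le\|h\|^2$. Bounding the second term directly, or after two integrations by parts, shows that it is $O(\|h\|^2/(1+L^2))$.

The expectation $E[|s|\cos(Ls)]$ equals $\sqrt{2/\pi}$ at $L=0$. Two integrations by parts on $[0,\infty)$ and the Riemann–Lebesgue lemma give $L^2E[|s|\cos(Ls)]\to-\sqrt{2/\pi}$ as $L\to\infty$. So in the stated cases $\|g_*\|\ge c\alpha\|h\|/(1+L^2)$. In all cases $\|g_*\|\le C\|h\|$.

Since $Q^*$ is convex and $\frac32$-smooth,

$$g_*^T(\beta^\circ+ah-\beta^*)\ge\tfrac23\|g_*\|^2 .$$

The vector $g_*$ is parallel to $e_{j^*}$, so $|\beta^*_{j^*}|\ge\frac23\|g_*\|$. Strong convexity gives $\|\beta^*-\beta^\circ\|\le C\|h\|\le1$, which yields $\beta_j^*\ge1$ for $j\le p$ and (A3). ∎

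Call $z$ a *hint* for $h$ if $z-h\sim N(0,I_p/(9n))$ independently of $h$, the design and the bits.

**Lemma 4.** *From the design $X$ and a hint, one can generate $Xh+N(0,I_n)$ in polynomial time, up to total variation error $e^{-n/2}$. Given also the bits, one can therefore generate the responses (11).*

*Proof.* Let $X_1$ be the first $p$ columns of $X$. Then $\|X_1\|\le3\sqrt n$ except with probability $e^{-n/2}$. On that event, output $X_1z+N(0,I-X_1X_1^T/(9n))$. Given $h$, $X$ and the bits, its law is $N(Xh,I)$. ∎

We use one particular way to produce a hint. Let $v^2=1/(18n)$, let $b,g\sim N(0,v^2I_p)$ be independent, and put

$$h=b+g,\qquad z=2b.\tag{12}$$

Then $z-h=b-g$ is independent of $h$, so $z$ is a hint, although it is computed from $b$ alone. Also $v^2p\le\|h\|^2\le4v^2p$ with probability $1-o(1)$.

**Proof of Theorem 3.** It is enough to treat each of the three terms separately.

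*The term $\sqrt{\log d/n}$.* Take $y=x^T(\beta^\circ+\tau e_j)+N(0,1)$ with $j\in\{k,\dots,d\}$. Then $\beta^*=\beta^\circ+\tau e_j$. The pairwise Kullback–Leibler divergences equal $n\tau^2$, so Fano's inequality rules out $\tau\le c\sqrt{\log d/n}$.

*The term $k^{1/4}/\sqrt n$.* Take $M=0$, $\alpha=1$ and $j^*=k$, so that the law of $(x,B)$ does not depend on $h$. Compare $h=0$ with $h$ uniform on the sphere of radius $R=cp^{1/4}/\sqrt n$. By Lemma 3, the two supports differ, and both signal strengths are at least $cR$.

For independent copies $h,h'$, the $\chi^2$ divergence between the two laws of the hint is

$$Ee^{9n\,h^Th'}-1\le e^{81n^2R^4/(2p)}-1 .$$

For small $c$, Lemma 4 shows that the two laws of the data are within total variation $1/4$. An algorithm that selects would force this distance to be at least $1/2$.

*The term $k/(n\log n)$.* Draw $j^*$ uniformly and $(h,z)$ from (12). Take $\alpha^2=p/(32n)$ and $M^2v^2p=4\log n$. By Lemma 3, the signal strength is at least $ck/(n\log n)$ with probability $1-o(1)$.

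Fix $b$ and $j^*$. Compare the law of $(x_i,B_i)_{i\le n}$, averaged over $g$, with the law in which the bits are independent fair coins. Let $h=b+g$ and $h'=b+g'$ with $g,g'$ independent. Then

$$1+\chi^2=E\Big(1+\frac{\alpha^2}{2}\big(e^{-M^2\|h-h'\|^2/2}+e^{-M^2\|h+h'\|^2/2}\big)\Big)^n .$$

Each of $h\pm h'$ is Gaussian with covariance $2v^2I_p$. By Anderson's inequality and the lower tail bound for chi-square variables, each has squared norm below $v^2p$ with probability at most $e^{-p/16}$. Hence

$$1+\chi^2\le\exp(\alpha^2/n)+2e^{-p/16}e^{p/32}=1+o(1).$$

By Lemma 4, the data can be generated from the design, the bits and $b$. So they are within $o(1)$ of a law that does not depend on $j^*$. No algorithm finds $j^*$ with probability above $1/2+o(1)$. ∎

**Proof of Theorem 4.**

*Part (i).* We are given $n$ samples of $\mathrm{CLWE}_D$. Pad each vector with fresh Gaussian coordinates to dimension $p$, and apply one uniformly random rotation to all of them. Then pad to dimension $d$. The resulting $x_i$ are standard Gaussian. In the planted case, $\phi_i=6\sqrt D\,x_i^Tw+e_i$, where $w$ is uniform on the unit sphere of $\mathbb R^p$ and independent of the design.

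Put $R=v\sqrt p/20$ and $M=6\sqrt D/R$. The reduction has four steps.

1. Draw $j^*\in\{k,k+1\}$ uniformly, $b\sim N(0,v^2I_p)$ and $g_0\sim N(0,\frac{399}{400}v^2I_p)$.
2. Put $\phi_i'=\phi_i+Mx_i^T(b+g_0)$. Let $B_i=1$ with probability $\frac12(1+\operatorname{sgn}(x_{ij^*})\cos\phi_i')$.
3. Generate the responses by the procedure of Lemma 4, with $z=2b$.
4. Run the selection algorithm. Answer "planted" exactly when it outputs $\{1,\dots,p,j^*\}$.

In the null case the bits are fair coins, independent of the design, of $b$ and of $j^*$. The data are then independent of $j^*$, and the answer is "planted" with probability at most $1/2$.

In the planted case put $h=b+g_0+Rw$. Then $\phi_i'=Mx_i^Th+e_i$, so the bits follow (10) with $\alpha=E\cos e_i=e^{-1/2}$.

We compare $(h,z)$ with (12). Let $\chi$ be the length of an independent standard Gaussian vector in $\mathbb R^p$. Then $g_0+(v/20)\chi w\sim N(0,v^2I_p)$. Given $(w,\chi)$, this vector and $g_0+Rw$ are Gaussians with equal covariance, whose means differ by $(v/20)|\chi-\sqrt p|$. Since $E|\chi-\sqrt p|\le\sqrt2$, the total variation distance between the law of $(h,z)$ and (12) is at most

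$$\frac{(v/20)\sqrt2}{2v\sqrt{399/400}}<\frac1{20}.$$

The data depend only on $(h,z,j^*)$ and independent randomness. Under (12), Lemma 4 shows that, given $(h,j^*)$, they are within $o(1)$ of $n$ independent samples from (10) and (11). With probability $1-o(1)$, $\|h\|$ is of order $\sqrt{k/n}$ and $L\in[120\sqrt D,240\sqrt D]$. Lemma 3 then gives signal strength at least $c\sqrt{k/n}/D$. So the answer is "planted" with probability at least $3/4-1/20-o(1)\ge2/3$.

*Part (ii).* Use the same construction of $x_i$, $\phi_i'$, $h$, $z$ and $M$, with $3n$ in place of $n$. Then $M^2$ is of order $Dn/k$, so it exceeds any fixed multiple of $\log n$. Take the loss with

$$\psi(u,y)=\psi_1(u-y),\qquad\psi_1(r)=r+\frac{\cos(Mr)}{2M},$$

which satisfies (A2). Put

$$\tau=\frac1{30M\sqrt{\log n}},\qquad\beta^*=\beta^\circ+h+\tau e_{j^*}.$$

We first define the target instance. For $|s|\le3\sqrt{\log n}$, let $E_s$ denote expectation over $r\sim N(\tau s,1)$, and put

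$$a(s)=-\frac{E_s\psi_1(r)}{E_s[\psi_1(r)\cos(Mr)]}=-\frac{\tau s+O(e^{-M^2/2})}{1/(4M)+O(Me^{-M^2/2})}.$$

Then $|a(s)|\le e^{-1/2}$. Put $a(s)=0$ for larger $|s|$.

Let $x\sim N(0,I)$, $s=x_{j^*}$ and $y=x^T\beta^*-r$. If $|s|\le3\sqrt{\log n}$, draw $r$ from $N(\tau s,1)$ reweighted by $1+a(s)\cos(Mr)$. Otherwise let $r$ be the zero of $\psi_1$. In both cases $E[\psi_1(r)\mid x]=0$, and $r$ is sub-Gaussian. For $\|h\|\le1$ this is a well-specified instance with support $\{1,\dots,p,j^*\}$ and signal strength $\tau$.

The reduction uses Lemma 4 to generate $y_i=x_i^T(\beta^\circ+h)+N(0,1)$ for $i\le3n$. It keeps sample $i$ with probability

$$\tfrac12\Big(1+e^{1/2}a(x_{ij^*})\cos\big(\phi_i'+M(x_i^T\beta^\circ+\tau x_{ij^*}-y_i)\big)\Big).$$

It then performs step 4 on the first $n$ kept samples, and answers "null" if there are fewer.

In the null case samples are kept by fair coins, so the data are again independent of $j^*$.

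In the planted case the argument of the cosine is $Mr_i+e_i$, where $r_i=x_i^T\beta^*-y_i$. Averaging over $e_i$, the sample is kept with probability $\frac12(1+a(x_{ij^*})\cos(Mr_i))$. Under (12), the probability of keeping a sample given $x_i$ is $\frac12+O(e^{-M^2/2})$. Also $P(|x_{j^*}|>3\sqrt{\log n})\le n^{-4}$. So with probability $1-o(1)$ at least $n$ samples are kept, and given $(h,j^*)$ they are within $o(1)$ of $n$ independent samples from the target instance. The comparison with (12) costs $1/20$ as before, so the answer is "planted" with probability at least $2/3$. ∎
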